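\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}
\title{Information criteria for minimax estimation of the mixing distribution in finite mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An information criterion (IC) that selects the order of a finite mixture consistently fails to estimate the mixture density at the minimax rate. We ask whether this conflict also affects the mixing distribution, and we show that it is reversed. For smooth one-parameter components, we characterise the penalties for which the selected maximum likelihood estimator is minimax rate optimal, under the $p$th power of the Wasserstein distance, over the $k$-component mixtures for every candidate $k$ at once. It is necessary and sufficient that the log-likelihood charge for the $(k+1)$th component be $O(n^{1/(2k+1)})$ and at least
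\[
\frac{p}{4k(2k-1)}\log n+\Big(\frac{p}{4k}-\frac12\Big)\log\log n-O(1).
\]
Every such IC is order consistent. The AIC and PanIC fail for every $p$, the BIC succeeds exactly when $p<4$, and the $\nu$-BIC and $\epsilon$-BIC of Nguyen and Nguyen (2025) succeed for every $p$. The theory applies to Gaussian and Student $t$ location mixtures and to Poisson mixtures.
\end{abstract}

\section{Introduction}

When a finite mixture is fitted to data from a heterogeneous population, the weights and the component parameters are often the quantities of interest (see, e.g., Lindsay, 1995). The usual practice is to choose the number of components by an information criterion (IC) and to report the maximum likelihood estimator (MLE) of the chosen order. In this work, we determine which ICs make this practice rate optimal. We formulate the problem as follows.

Let $\phi_\theta$ be a probability density on $\mathbb{X}$ with respect to a measure $\mathfrak{m}$, where $\theta$ lies in a compact interval that we translate to $\T=[0,b]$. Let $\G_k$ be the set of probability measures on $\T$ with at most $k$ atoms, and put $f_G=\int\phi_\theta\,\dd G(\theta)$. We fix a largest order $\bar k\ge2$ and write $[k]=\{1,\dots,k\}$. The data $X_1,\dots,X_n$ are independent and identically distributed (IID), and $\Pb_G$ and $\E_G$ refer to sampling from $f_G$. Let $\hat G_{k,n}$ be any measurable maximiser of $L_n(G)=\sum_{i=1}^n\log f_G(X_i)$ over $\G_k$. An IC with deterministic penalties $\pen_{k,n}$, nondecreasing in $k$, returns
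\[
\hat k_n=\min\underset{k\in[\bar k]}{\arg\min}\big\{-n^{-1}L_n(\hat G_{k,n})+\pen_{k,n}\big\},\qquad \hat G_n=\hat G_{\hat k_n,n}.
\]
These estimators depend on the penalties only through the increments
\[
\lambda_{k,n}=n(\pen_{k+1,n}-\pen_{k,n})\ge0,\qquad k\in[\bar k-1].
\]

Let $W$ be the $1$-Wasserstein distance. For $p>0$, define
\[
R_{k,n}=\sup_{G\in\G_k}\E_G\,W(\hat G_n,G)^p,\qquad
R^*_{k,n}=\inf_{\tilde G_n}\sup_{G\in\G_k}\E_G\,W(\tilde G_n,G)^p,
\]
where the infimum is over all estimators, including those that use the value of $k$. We call the IC \emph{$p$-adaptive} if $R_{k,n}=O(R^*_{k,n})$ for every $k\in[\bar k]$. We call it order consistent if, for each $G\in\G_{\bar k}$, the probability that $\hat k_n$ equals the number of atoms of $G$ tends to one.

The AIC has $\lambda_{k,n}=2$, the BIC has $\lambda_{k,n}=\log n$, and the PanIC penalties of Nguyen (2024) have $\lambda_{k,n}/\sqrt n\to\infty$. The $\nu$-BIC and $\epsilon$-BIC of Nguyen and Nguyen (2025) have increments that are positive multiples of $\mathrm{Ln}^{\circ\nu}(n)\log n$ and $(\log n)^{1+\epsilon}$, where $\mathrm{Ln}^{\circ\nu}$ is the $\nu$-fold iterate of $n\mapsto\log(e\vee n)$. They were designed to meet the condition $\lambda_{k,n}/\log n\to\infty$, called B2 in that work, which gives order consistency under weaker assumptions than those of Keribin (2000) and Gassiat and van Handel (2013).

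Nguyen and Nguyen (2025) also identify two limitations of consistent ICs. Their sufficient conditions admit no smallest penalty. Further, in a two-component Gaussian family, consistent penalties miss the minimax Hellinger risk by an unbounded factor, whereas an AIC-like penalty attains it. The latter is a mixture version of the conflict found by Yang (2005). In regular models, the conflict extends to the estimation of parameters (Leeb and P\"otscher, 2008), and one might therefore expect a consistent IC to estimate $G$ at a suboptimal rate.

We prove the opposite. Theorem \ref{thm:main} gives a necessary and sufficient condition for $p$-adaptivity, and this condition implies order consistency. It identifies a smallest increment, up to an additive constant, and a largest increment, up to a constant factor. Requiring the lower bound for every $p$ gives exactly B2. Thus the $\nu$-BIC and $\epsilon$-BIC have an optimality property that the BIC lacks, even for Gaussian mixtures.

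The minimax rate $n^{-1/(4k-2)}$ is due to Heinrich and Kahn (2018), and was studied for Gaussian components by Wu and Yang (2020) and Doss et al.\ (2023). The estimators attaining it in these works are supplied with $k$. Heinrich and Kahn also note the analogy with Yang (2005), and construct a separate estimator with a selected order whose rate is $n^{-1/2}$ at each fixed $G$. Pointwise guarantees with unknown order appear in Manole and Khalili (2021), Guha et al.\ (2021), and Le et al.\ (2026). Rates with extra logarithmic factors are given for likelihood estimators by Manole and Ho (2022) and for adaptive posteriors by Ohn and Lin (2023).

Two recent works are closer to ours. Gassiat and Naulet (2026) determine the error rates for order estimation in separated Gaussian mixtures. They contrast the exponent $4k-4$ that governs the order with the exponent $4k-2$ that governs $G$, and this gap is what leaves room for a diverging penalty here. The preprint arXiv:2612.49006 (Sec.\ 8) studies adaptation to the number of atoms for Gaussian mixtures with unknown covariances, using moment-based selection and refitting. Logarithmic factors, and slight inflations of them, also arise there. More generally, logarithmic thresholds that depend on the loss are familiar from Lepskii (1990) and Brown and Low (1996). We know of no earlier characterisation of the likelihood penalties that give minimax estimation of $G$, and of no earlier proof that the BIC does so.

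We proceed as follows. Section \ref{sec:main} gives the preliminaries, assumptions, and main results. Section \ref{sec:ex} treats examples, Section \ref{sec:lim} describes limitations, and Section \ref{sec:disc} concludes. Proofs are in Appendix A, and the classical facts that they use are in Appendix B.

\section{Main results}\label{sec:main}

\subsection{Technical preliminaries}

Put $K=2\bar k-1$. We write $Gg=\int g\,\dd G$ and $P_ng=n^{-1}\sum_ig(X_i)$. The squared Hellinger distance is $\mathfrak{h}^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2\dd\mathfrak{m}$, and $\mathfrak{K}$ is the Kullback--Leibler divergence. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they do not depend on $n$ or on the mixing distributions involved, and the same is true of the bounds implied by $O$, $o$, and $\asymp$. For a function $g$ and probability measures $G,H$ on $\T$, let
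\[
\|g\|_{(r)}=\max_{j\in[r]}\sup_\T|g^{(j)}|,\qquad
\rho_r(G,H)=\max_{j\in[r]}\Big|\int\theta^j\,\dd(G-H)\Big|,\qquad \rho=\rho_K.
\]

\begin{lem}\label{lem:int}
Let $r\in[K]$. Suppose that the union of the supports of $G$ and $H$ has at most $r+1$ points and has diameter $d$.
\begin{enumerate}
\item[(a)] For $g\in C^r(\T)$, $|(G-H)g|\le C\|g\|_{(r)}\rho_r(G,H)$. In particular, $\rho(G,H)\le C\rho_r(G,H)$.
\item[(b)] If the union lies within $\eta$ of $\mu\in\T$ and $g\in C^{r+1}(\T)$, then
\[
\Big|(G-H)g-\sum_{j=1}^r\frac{g^{(j)}(\mu)}{j!}\int(\theta-\mu)^j\,\dd(G-H)\Big|\le C\eta\|g\|_{(r+1)}\rho_r(G,H).
\]
\item[(c)] $W(G,H)^r\le C\rho_r(G,H)$. If $r\ge2$, then also $d\,W(G,H)^{r-1}\le C\rho_r(G,H)$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:one}
Let $\omega$ be a monic polynomial of degree $r\in[K]$ that has all of its roots in $\T$, does not change sign on $\T$, and vanishes on the support of $G$. Then $W(G,H)^r\le C\rho_r(G,H)$ for every probability measure $H$ on $\T$. In particular, $W(G,H)^{2k}\le C\rho(G,H)$ if $G\in\G_k$ and $k<\bar k$.
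\end{lem}

The bounds on $W^{2k-1}$ and $W^{2k}$, and the use of polynomial interpolation to prove them, are due to Wu and Yang (2020). We need the refinement involving $d$, which shows that a fit with one surplus atom can approach the worst error only when all of the true and fitted atoms form a single small cluster.

\subsection{Assumptions}

We make two assumptions on the components.
\begin{description}
\item[C1] $\phi_\theta(x)$ is positive, measurable in $x$, and $2\bar k$ times continuously differentiable in $\theta$. The envelope
\[
B=\frac{\max_{0\le j\le2\bar k}\sup_\theta|\partial_\theta^j\phi_\theta|}{\inf_\theta\phi_\theta}
\]
satisfies $\int B^r\phi_0\,\dd\mathfrak{m}<\infty$ for every $r>0$.
\item[C2] The functions $\bar u(\theta)=\int u\phi_\theta\,\dd\mathfrak{m}$, with $u$ bounded and measurable, are dense in $C^K(\T)$.
\end{description}
For the penalties, put
\[
\lambda^*_{k,n}=\frac{p}{4k(2k-1)}\log n+\Big(\frac{p}{4k}-\frac12\Big)\log\log n,
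\]
and consider the following conditions, each required for all $k\in[\bar k-1]$.
\begin{description}
\item[L($p$)] $\liminf_{n\to\infty}(\lambda_{k,n}-\lambda^*_{k,n})>-\infty$.
\item[U] $\lambda_{k,n}=O(n^{1/(2k+1)})$.
\item[B2] $\lambda_{k,n}/\log n\to\infty$.
\end{description}

C1 supplies the moments needed to control rare events and permits differentiation under the integral sign. Note that $B\ge1$ and $f_G/f_H\le B$. C2 is an identifiability condition, which says that each smooth function of $\theta$ has an approximately unbiased estimator. L($p$) limits the damage from overfitting, and U limits the damage from underfitting.

\subsection{Adaptivity results}

We assume C1 and C2 throughout this subsection. The first two lemmas reduce the likelihood to the moments of $G$, uniformly over configurations with close or light atoms.

\begin{lem}\label{lem:dens}
There are bounded functions $u_1,\dots,u_K$ such that, for all $G,H\in\G_{\bar k}$ and with $\rho=\rho(G,H)$,
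\[
|f_G-f_H|\le CB\rho\inf_\theta\phi_\theta,\qquad
\rho\le2\max_{j\in[K]}\Big|\int u_j(f_G-f_H)\,\dd\mathfrak{m}\Big|.
\]
Consequently, $|\log(f_G/f_H)|\le CB\rho$ and $\mathfrak{h}^2(f_G,f_H)\asymp\mathfrak{K}(f_G,f_H)\asymp\rho^2$.
\end{lem}

\begin{lem}\label{lem:lik}
Let the data be IID from a law $Q$ whose density $q$ satisfies $\frac12\inf_\theta\phi_\theta\le q\le2\sup_\theta\phi_\theta$. Put $Z_n=\sqrt n(P_n-Q)$ and $\xi_G=\|\theta\mapsto Z_n(\phi_\theta/f_G)\|_{(K)}$. The following hold uniformly in $Q$ and $G\in\G_{\bar k}$.
\begin{enumerate}
\item[(a)] Each moment of $\xi_G$ is bounded. For each $A>0$, there is a $C_A$ such that $\Pb(\xi_G>C_A\sqrt{\log n})=O(n^{-A})$.
\item[(b)] There is an event $\mathcal{E}_n$, with $\Pb(\mathcal{E}_n^c)=O(n^{-A})$ for every $A$, on which $P_nB^6\le C$ and, for all $G,H\in\G_{\bar k}$,
\[
L_n(H)-L_n(G)\le nQ\Big(\frac{f_H}{f_G}-1\Big)+C\xi_G\sqrt n\,\rho(G,H)-cn\rho(G,H)^2.
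\]
\end{enumerate}
\end{lem}

For Gaussian components, the equivalences in Lemma \ref{lem:dens} are due to Doss et al.\ (2023). Lemma \ref{lem:lik}(b) is a uniform variant of the likelihood inequalities of Gassiat (2002). The next two propositions contain most of the work. Part (a) of the first is the rate of Heinrich and Kahn (2018), restated under our assumptions.

\begin{prop}\label{prop:low}
Let $p,A>0$. For any IC and all sufficiently large $n$:
\begin{enumerate}
\item[(a)] $R^*_{k,n}\asymp n^{-p/(4k-2)}$ for $k\in[\bar k]$;
\item[(b)] $R_{k+1,n}\ge c\min\{\lambda_{k,n}/n,1\}^{p/(4k)}$ for $k\in[\bar k-1]$;
\item[(c)] if $k\in[\bar k-1]$ and $\lambda_{k,n}\le A\log n$, then
\[
R_{k,n}\ge c\Big(\frac{1+\lambda_{k,n}}{n}\Big)^{p/(4k)}\frac{e^{-\lambda_{k,n}}}{\sqrt{1+\lambda_{k,n}}}.
\]
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:up}
Under L($p$) and U, $R_{k,n}=O(n^{-p/(4k-2)})$ for every $k\in[\bar k]$, and the IC is order consistent.
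\end{prop}

Together, they give our main result.

\begin{thm}\label{thm:main}
Under C1 and C2, for each $p>0$, an IC is $p$-adaptive if and only if L($p$) and U hold. Every $p$-adaptive IC is order consistent.
\end{thm}

\begin{proof}
By Propositions \ref{prop:low}(a) and \ref{prop:up}, it remains to prove necessity. Let the IC be $p$-adaptive. Proposition \ref{prop:low}(b) gives $(\lambda_{k,n}/n)^{1/(4k)}=O(n^{-1/(4k+2)})$, which is U. Next, $\lambda_{k,n}\ge\lambda^*_{k,n}$ for all large $n$ with $\lambda_{k,n}>p\log n$. For the remaining large $n$, Proposition \ref{prop:low}(c) gives
\[
\lambda_{k,n}-\Big(\frac p{4k}-\frac12\Big)\log(1+\lambda_{k,n})\ge\Big(\frac p{4k-2}-\frac p{4k}\Big)\log n-C=\frac{p\log n}{4k(2k-1)}-C.
\]
Along these $n$, we therefore have $\lambda_{k,n}\asymp\log n$ and $\log(1+\lambda_{k,n})=\log\log n+O(1)$. This proves L($p$).
\end{proof}

\begin{cor}\label{cor:main}
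Under C1 and C2:
\begin{enumerate}
\item[(a)] an IC is $p$-adaptive for every $p>0$ if and only if B2 and U hold, as they do for every $\nu$-BIC and $\epsilon$-BIC;
\item[(b)] the BIC is $p$-adaptive if and only if $p<4$;
\item[(c)] ICs with bounded increments, including the AIC, and ICs with PanIC penalties are not $p$-adaptive for any $p$.
\end{enumerate}
\end{cor}

\begin{proof}
L($p$) holds for every $p$ exactly when B2 holds. The coefficient of $\log n$ in $\lambda^*_{k,n}$ is largest at $k=1$, where it equals $p/4$. For $p=4$, we have $\lambda^*_{1,n}=\log n+\frac12\log\log n$, so the BIC fails at this value. Bounded increments violate L($p$), and PanIC increments violate U.
\end{proof}

\begin{rem}
The two thresholds can be understood as follows. A $(k+1)$th atom first becomes visible in the moment of order $2k$, so a wrong decision between the orders $k$ and $k+1$ costs up to about $(\lambda_{k,n}/n)^{1/(4k)}$. On $\G_{k+1}$, the unavoidable error $n^{-1/(4k+2)}$ comes from the moment of order $2k+1$, and under U it hides this cost. On $\G_k$, the cost exceeds the target $n^{-1/(4k-2)}$, so the wrong decision must be polynomially rare. L($p$) states how rare.
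\end{rem}

\begin{rem}
The penalty $\pen_{k,n}=n^{-1}\sum_{j<k}\lambda^*_{j,n}$, for large $n$, is $p$-adaptive, and no $p$-adaptive IC has increments that are smaller by more than a constant. This minimal penalty is not proportional to the dimension of the model. Its coefficient of $n^{-1}\log n$ stays below $\sum_{j\ge1}p/\{4j(2j-1)\}=(p/2)\log2$, however large $k$ is.
\end{rem}

\subsection{Local rates and vector parameters}

A global minimax bound could conceal poor behaviour near particular mixtures. The following result shows that the local minimax rates of Heinrich and Kahn (2018) are also attained. Taking $k=k_0$ gives the rate $n^{-1/2}$ at every fixed mixture.

\begin{prop}\label{prop:loc}
Assume C1, C2, B2, and U. Let $G_0$ have exactly $k_0$ atoms, where $k_0\le k\le\bar k$. There is a $\delta>0$ such that, for every $p>0$ and with a constant depending on $G_0$,
\[
\sup_{G\in\G_k:\,W(G,G_0)\le\delta}\E_G\,W(\hat G_n,G)^p=O\big(n^{-p/\{4(k-k_0)+2\}}\big).
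\]
\end{prop}

The sufficiency of B2 and U does not require a scalar parameter.

\begin{prop}\label{prop:vec}
Let $\T=[0,b]^m$. Assume C2, and assume C1 for all partial derivatives of order at most $K+m$. Then $R^*_{k,n}\asymp n^{-p/(4k-2)}$, and every IC that satisfies B2 and U is order consistent and $p$-adaptive for every $p>0$.
\end{prop}

\section{Example applications}\label{sec:ex}

\subsection{Gaussian and Student $t$ location mixtures}

Let $\phi_\theta(x)=\phi_0(x-\theta)$. If $\phi_0$ is a normal density, then $B(x)\le Ce^{C|x|}$. If $\phi_0$ is a Student $t$ density, with any fixed scale and degrees of freedom, then $B$ is bounded. Thus C1 holds in both cases.

To verify C2, take $u(x)=\cos(tx)$ and $u(x)=\sin(tx)$. The characteristic function of $\phi_0$ is nonzero near the origin, so the linear space of functions $\bar u$ contains $\cos(t\theta)$ and $\sin(t\theta)$ for all small $t$. Its closure in $C^K(\T)$ contains their derivatives in $t$ at zero. It therefore contains all polynomials, which proves C2. The same argument verifies the assumptions of Proposition \ref{prop:vec} for the multivariate versions of these location families.

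\subsection{Poisson mixtures}

Let $\phi_\theta$ be the Poisson mass function with mean $a+\theta$, for a fixed $a>0$. Then $B(x)\le C^{1+x}$, which gives C1. Finitely supported functions $u$ produce every product of $e^{-\theta}$ with a polynomial, which gives C2.

\subsection{Two components with weights bounded below}\label{sec:two}

Nguyen and Nguyen (2025, Sec.\ 4.2) establish their conflict for Gaussian components with $\bar k=2$, where the weights in $\G_2$ are restricted to $[\underline\pi,1-\underline\pi]$ for some $\underline\pi\in(0,1/2)$. Theorem \ref{thm:main} remains true under this restriction, as we verify at the end of Appendix A. Thus, in that very family, an IC is $p$-adaptive if and only if, for some $C$ and all large $n$,
\[
\frac p4\log n+\frac{p-2}4\log\log n-C\le\lambda_{1,n}\le Cn^{1/3}.
\]
For example, with $p=1$, the BIC has risk of order $n^{-1/2}$ on $\G_1$ and $n^{-1/6}$ on $\G_2$. The AIC has risk at least $cn^{-1/4}$ on $\G_1$, and PanIC has risk at least $cn^{-1/8}$ on $\G_2$.

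\section{Limitations}\label{sec:lim}

\subsection{The cost in Hellinger risk}

Adaptivity for $G$ does not remove the conflict for $f_G$. The next result extends the two-component comparison of Nguyen and Nguyen (2025) to all orders and penalties.

\begin{prop}\label{prop:hel}
Under C1 and C2, for any IC,
\[
\sup_{G\in\G_{\bar k}}\E_G\,\mathfrak{h}^2(f_{\hat G_n},f_G)\asymp\min\Big\{1,\frac{1+\max_k\lambda_{k,n}}n\Big\}.
\]
\end{prop}

Hence no IC is both $p$-adaptive and minimax rate optimal for the density. Among $p$-adaptive ICs, the smallest possible order of the Hellinger risk is $n^{-1}\log n$, and the BIC attains it when $p<4$.

\subsection{Scope of the thresholds}

With unrestricted weights, our proof of Proposition \ref{prop:low}(c) uses mixing distributions that approach an endpoint of $\T$. We do not determine the lower threshold when the true atoms are kept away from the endpoints, and it may then be smaller. In the family of Section \ref{sec:two}, no endpoint is needed. For vector parameters, we prove only sufficiency. Laplace components violate C1, and Gaussian components with unknown means and variances violate C2, so neither is covered. Finally, the distinction between the BIC and its modifications is asymptotic, since suitable choices of $\nu$ and $\epsilon$ make the penalties nearly equal at practical sample sizes.

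\section{Discussion}\label{sec:disc}

Whether order consistency conflicts with minimax estimation in a mixture depends on what is being estimated. The density requires bounded penalty increments. The mixing distribution requires increments of at least logarithmic order, so that order consistency is a necessary condition for adaptivity. This gives a justification of the BIC scale that does not rely on approximating a marginal likelihood. It also shows that B2, which was introduced to weaken regularity assumptions, is the exact lower requirement for adaptivity under all power losses.

It would be useful to find the exact lower threshold for vector parameters, and to let $\bar k$ grow with $n$. In the latter case, the ceiling $n^{1/(2k+1)}$ falls quickly with $k$, and the dependence of our constants on $k$ would become important.

\section*{Appendix A}

\subsection*{Proofs of Lemmas \ref{lem:int} and \ref{lem:one}}

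We may assume that $G\ne H$. For Lemma \ref{lem:int}, list the union of the supports as $t_0<\dots<t_N$, where $N\le r$. Newton's formula (F1) has no remainder at these points. Its constant term has zero integral against $G-H$, and the other Newton polynomials have bounded coefficients. Hence
\begin{equation}\label{eq:newton}
|(G-H)g|\le C\rho_r(G,H)\max_{j\in[N]}|g[t_0,\dots,t_j]|.
\end{equation}
This gives (a). For (b), apply \eqref{eq:newton} to $g$ minus its Taylor polynomial of degree $r$ at $\mu$. The first $r$ derivatives of this difference are at most $C\eta\|g\|_{(r+1)}$ in absolute value on $[t_0,t_N]$.

For (c), write $W=W(G,H)$ and choose a $1$-Lipschitz $g$ on $\mathbb{R}$ with $g(0)=0$ and $(G-H)g=W$. Put $h=W/4$, and let $g_h$ be the convolution of $g$ with a fixed smooth probability density rescaled to have support $[-h,h]$. Then
\[
(G-H)g_h\ge W/2,\qquad|g_h^{(j)}|\le Ch^{1-j}\quad(j\in[K]).
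\]
Since $h\le b$, part (a) gives $W\le Ch^{1-r}\rho_r$, which is the first claim. If $r\ge2$, the divided differences of $g_h$ of orders $1,\dots,r-1$ are at most $Ch^{2-r}$. By the recursion in (F1), the one of order $r$, if present, is at most $Ch^{2-r}/d$. Since $d\le b$, \eqref{eq:newton} gives $W\le Ch^{2-r}\rho_r/d$, which is the second claim.

For Lemma \ref{lem:one}, apply (F1) to $g_h$ with the roots of $\omega$, counted with multiplicity, as nodes. The polynomial part contributes at most $Ch^{1-r}\rho_r$ to $(G-H)g_h$. The remainder is bounded by $Ch^{1-r}|\omega|$, where $G|\omega|=0$ and $H|\omega|=|(H-G)\omega|\le C\rho_r$. Thus $W\le Ch^{1-r}\rho_r$. For the last assertion, take $\omega=\prod_{j=1}^k(\theta-t_j)^2$, where $t_1,\dots,t_k\in\T$ include the atoms of $G$.

\subsection*{Proof of Lemma \ref{lem:dens}}

The first bound is Lemma \ref{lem:int}(a) with $r=K$ and $g(\theta)=\phi_\theta(x)$. By C2, we can choose $u_j$ with $\|\bar u_j-\theta^j\|_{(K)}$ so small that Lemma \ref{lem:int}(a) gives $|(G-H)(\bar u_j-\theta^j)|\le\rho/2$. This proves the second bound. The bound on the logarithm follows from the mean value theorem, and
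\[
c\rho^2\le\tfrac18\|f_G-f_H\|_1^2\le\mathfrak{h}^2\le\mathfrak{K}\le\int\frac{(f_G-f_H)^2}{f_H}\,\dd\mathfrak{m}\le C\rho^2.
\]

\subsection*{Proof of Lemma \ref{lem:lik}}

Since $q\le2B\phi_0$, each moment of $B$ under $Q$ is bounded. For a function $w$ with $|w|\le C/\inf_\theta\phi_\theta$, let $\xi(w)=\|\theta\mapsto Z_n(w\phi_\theta)\|_{(K)}$. For $j\in[K]$,
\[
\sup_\theta|Z_n(w\partial^j\phi_\theta)|\le|Z_n(w\partial^j\phi_0)|+\int_0^b|Z_n(w\partial^{j+1}\phi_\theta)|\,\dd\theta.
\]
All of the functions to which $Z_n$ is applied are bounded by $CB$. The Marcinkiewicz--Zygmund and Minkowski inequalities therefore bound each moment of $\xi(w)$.

Now replace $w$ by $w\mathbf{1}\{B\le n^{1/4}\}$. Outside an event of probability $O(n^{-A})$, this changes $\xi(w)$ by $o(1)$. The truncated processes are $Cn^{3/4}$-Lipschitz in $\theta$, and their summands have bounded variance and size at most $Cn^{1/4}$. Bernstein's inequality on a grid of mesh $1/n$ gives $\Pb(\xi(w)>C_A\sqrt{\log n})=O(n^{-A})$. Taking $w=1/f_G$ proves (a).

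Let $\mathcal{E}_n$ be the event that $P_nB^6\le QB^6+1$ and $\max_j\xi(u_j/q)\le n^{1/4}$. Markov's inequality with high moments gives its probability. Put $\zeta=f_H/f_G-1$ and $\rho=\rho(G,H)$. Since $\log y\le y-1-(y-1)^2/\{2(1\vee y)\}$,
\[
L_n(H)-L_n(G)\le nQ\zeta+\sqrt nZ_n\zeta-\tfrac n2P_n(\zeta^2/B).
\]
Lemma \ref{lem:int}(a) gives $|Z_n\zeta|\le C\xi_G\rho$. On $\mathcal{E}_n$, it also shows that $P_n\{u_j(f_H-f_G)/q\}$ is within $Cn^{-1/4}\rho$ of $\int u_j(f_H-f_G)\,\dd\mathfrak{m}$. For large $n$, Lemma \ref{lem:dens} and $f_G\le2Bq$ now yield
\[
\rho\le CP_n(|f_H-f_G|/q)\le CP_n(B|\zeta|)\le C(P_nB^3)^{1/2}\{P_n(\zeta^2/B)\}^{1/2}.
\]
Thus $P_n(\zeta^2/B)\ge c\rho^2$, which proves (b).

We record a consequence. When $q=f_G$, we have $Q\zeta=0$. Hence, on $\mathcal{E}_n$, for $H\in\G_{\bar k}$ and $t\ge0$,
\begin{equation}\label{eq:loc}
L_n(H)-L_n(G)\le C\xi_G^2,\qquad
L_n(H)\ge L_n(G)-t\ \Longrightarrow\ n\rho(G,H)^2\le C(\xi_G^2+t).
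\end{equation}

\subsection*{Proof of Proposition \ref{prop:low}}

For $N\in[K]$ and $0\le s\le b/N$, define
\[
G^+=2^{1-N}\sum_{j\text{ even}}\binom Nj\delta_{js},\qquad
G^-=2^{1-N}\sum_{j\text{ odd}}\binom Nj\delta_{js}.
\]
The $N$th finite difference annihilates polynomials of degree less than $N$, so $\rho(G^+,G^-)\le Cs^N$. The two supports are at distance $s$, so $W(G^+,G^-)\ge s$.

\paragraph{Part (a).}
Take $N=2k-1$, so that $G^\pm\in\G_k$, and let $s$ be a small multiple of $n^{-1/(4k-2)}$. Then $n\mathfrak{K}(f_{G^+},f_{G^-})\le1/2$, and Le Cam's two-point argument gives the lower bound. For the upper bound, \eqref{eq:loc} and Lemma \ref{lem:int}(c) give $W(\hat G_{k,n},G)\le C(\xi_G^2/n)^{1/(4k-2)}$ on $\mathcal{E}_n$, and $W\le b$ elsewhere.

For the other two parts, take $N=2k$ and write $\lambda=\lambda_{k,n}$. Then $G^+$ has the $k+1$ atoms $0,2s,\dots,2ks$, and $G^-$ has the $k$ atoms $s,3s,\dots,(2k-1)s$. If $H\in\G_k$, some atom of $G^+$ is at distance at least $s$ from the support of $H$. Using Lemma \ref{lem:one}, we obtain
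\begin{equation}\label{eq:far}
W(H,G^+)\ge cs,\qquad\rho(H,G^+)\ge cs^{2k}\qquad(H\in\G_k).
\end{equation}
In the same way, $W(H,G^-)\ge cs$ if $H$ has fewer than $k$ atoms.

\paragraph{Part (b).}
By (a), we may assume that $\lambda$ exceeds a large constant. Let $ns^{4k}=\gamma\min\{\lambda,n\}$ for a small $\gamma>0$, and sample from $f_{G^+}$. On $\mathcal{E}_n$,
\[
L_n(\hat G_{\bar k,n})-L_n(\hat G_{k,n})\le C\xi_{G^+}^2+|L_n(G^+)-L_n(G^-)|.
\]
By Lemma \ref{lem:dens}, $L_n(G^+)-L_n(G^-)$ has nonnegative mean, and its mean and variance are at most $C\gamma\lambda$. The right-hand side thus has expectation at most $C(1+\gamma\lambda)\le\lambda/4$. By Markov's inequality, with probability at least $1/2$ the left-hand side is less than $\lambda$, and then $\hat k_n\le k$. Now apply \eqref{eq:far}.

\paragraph{Part (c).}
We construct a truth $G\in\G_k$ and an event on which every order other than $k$ has error at least $cs$, while the order $k$ is rejected. We will fix constants $M_0,M_1,M_2\ge1$, in that order. In Steps 1--5, $c$, $C$, and the constants in $\asymp$ do not depend on them. The terms $O(\cdot)$ and $o(\cdot)$, and the meaning of large $n$, may do so.

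\emph{Step 1: a tilted law.}
There is a bounded $u$ with
\[
\bar u^{(j)}(0)=0\quad(0\le j\le2k),\qquad\bar u^{(2k+1)}\le-1\ \text{ on }\T.
\]
Indeed, by C2 the linear map $u\mapsto(\bar u^{(j)}(0))_{j=0}^{2k}$ is onto, and so has a linear right inverse. Approximate $-\theta^{2k+1}$ closely in $C^K(\T)$, and use this inverse to remove the small derivatives at zero. Taylor's theorem then gives $-C\theta^{2k+1}\le\bar u(\theta)\le0$.

For $0\le ns^{4k}\le(\log n)^2$, let $Q$ have density
\[
q=f_{G^+}(1+M_1\tilde u/\sqrt n),\qquad\tilde u=u-G^+\bar u.
\]
Lemma \ref{lem:lik} applies to $Q$ for large $n$. For every $H$,
\begin{equation}\label{eq:drift}
nQ(f_H/f_{G^+}-1)=M_1\sqrt n\,(H-G^+)\bar u\le CM_1\sqrt n\,s^{2k+1}=o(1).
\end{equation}
For $H=G^-$, the same bound holds in absolute value.

\emph{Step 2: the truth.}
Let $\kappa(s)=\min_{H\in\G_k}nQ\log(f_{G^+}/f_H)$. This function is continuous by compactness and dominated convergence. We use
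\[
1-y+(\sqrt y-1)^2\le-\log y\le1-y+(y-1)^2/y
\]
with $y=f_H/f_{G^+}$. By \eqref{eq:drift} and Lemma \ref{lem:dens}, the left inequality gives
\[
nQ\log(f_{G^+}/f_H)\ge cn\rho(H,G^+)^2-o(1),
\]
and the right inequality, at $H=G^-$, gives $\kappa(s)\le Cns^{4k}+o(1)$. By \eqref{eq:far}, we also have $\kappa(s)\ge cns^{4k}-o(1)$. We may therefore choose $s$ with $\kappa(s)=\tau$, where $\tau=\lambda+M_2$. Let $G\in\G_k$ attain this minimum. The preceding bounds give
\[
ns^{4k}\asymp n\rho(G,G^+)^2\asymp\tau.
\]

Consider any $H\in\G_k$ with $\rho(H,G^+)=O(s^{2k})$. Lemma \ref{lem:int}(c) gives $W(H,G^-)=O(s^{2k/(2k-1)})=o(s)$. Thus $H$ has an atom within $o(s)$ of each atom of $G^-$. It has exactly $k$ atoms, all in $(0,2ks)$.

This applies to $G$, whose atoms $t_1,\dots,t_k$ are therefore interior and have positive weights. The first-order conditions for $G$ state that $\psi(\theta)=Q(\phi_\theta/f_G)-1$ and $\psi'$ vanish at each $t_j$. Since $\psi(\theta)=\int\phi_\theta(q-f_G)/f_G\,\dd\mathfrak{m}$, Lemma \ref{lem:dens} gives $\|\psi\|_{(K)}=O(s^{2k})$. By (F1), $|\psi|\le\|\psi\|_{(K)}\omega$, where $\omega=\prod_j(\theta-t_j)^2$.

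The first $2k-1$ derivatives of $\omega$ at zero are $O(s)$. For $H$ as above, Lemma \ref{lem:int}(b) with $r=2k-1$ and $\mu=0$ therefore gives $H\omega=(H-G)\omega=O(s^{2k+1})$. It follows that
\begin{equation}\label{eq:drift2}
nQ(f_H/f_G-1)=nH\psi=O(ns^{4k+1})=o(1).
\end{equation}

\emph{Step 3: the event.}
Sample from $Q$. Then $\Lambda=L_n(G^+)-L_n(G)$ has mean $\tau$. By Lemma \ref{lem:dens}, its summand $Y=\log(f_{G^+}/f_G)$ satisfies $|Y|\le CB\sqrt{\tau/n}$ and
\[
\sqrt{\tau/n}\le C\|f_{G^+}-f_G\|_1\le CQ(B|Y|)\le C(QY^2)^{1/2}.
\]
Since $QY=\tau/n$, the variance of $\Lambda$ is of order $\tau$, and the Berry--Esseen error is at most $Cn^{-1/2}$. Thus $\Pb(\tau\le\Lambda\le\tau+1)\ge c/\sqrt\tau$.

Let $\Xi=\xi_G+\xi_{G^+}+|Z_nu|$. Split the sample into two nearly equal halves, and let $\Xi_1,\Xi_2$ be the same statistic computed on each half. Then $\Xi\le\Xi_1+\Xi_2$ and $\E\,\Xi_i\le C$. Conditionally on either half, the Berry--Esseen theorem for the other half bounds the probability of $\{\tau\le\Lambda\le\tau+1\}$ by $C/\sqrt\tau$. Hence
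\[
\Pb(\tau\le\Lambda\le\tau+1,\ \Xi>M_0)\le C/(M_0\sqrt\tau).
\]
Fix $M_0$ so large that $\mathcal{D}=\{\tau\le\Lambda\le\tau+1,\ \Xi\le M_0\}\cap\mathcal{E}_n$ has probability at least $c/\sqrt\tau$. On $\mathcal{D}$,
\[
nP_n\log(q/f_G)\le\Lambda+M_1\sqrt nP_n\tilde u\le\tau+1+M_1M_0+CM_1^2.
\]
A change of measure gives
\begin{equation}\label{eq:prob}
\Pb_G(\mathcal{D})\ge c\,\tau^{-1/2}\exp(-\tau-M_1M_0-CM_1^2).
\end{equation}

\emph{Step 4: orders above $k$.}
Work on $\mathcal{D}$, and let $H=\hat G_{l,n}$ for some $l>k$. Since $L_n(H)\ge L_n(G^+)$, Lemma \ref{lem:lik}(b) and \eqref{eq:drift} give $\rho(H,G^+)\le CM_0/\sqrt n$.

By (F2), there is a probability measure $\tilde H$, supported on a set $\{0,z_1,\dots,z_k\}\subset\T$, with the same first $2k$ moments as $H$. The supports of $\tilde H$ and $G^+$ have at most $2k+1$ points together, because $0$ is an atom of $G^+$. Lemma \ref{lem:int}(a) with $r=2k$ gives $\rho(\tilde H,G^+)\le CM_0/\sqrt n$.

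Consider the gradient function $D(\theta)=P_n(\phi_\theta/f_{\tilde H})$ (cf.\ Lindsay, 1995). Replacing $f_{\tilde H}$ by $f_{G^+}$, and then $P_n$ by $Q$, we obtain
\[
\sqrt nD^{(2k+1)}\le M_1\bar u^{(2k+1)}+\xi_{G^+}+C\sqrt n\,\rho(\tilde H,G^+)P_nB^2\le-M_1+CM_0.
\]
Fix $M_1$ so that this is negative. Since $\tilde H\in\G_l$, the inequality $\log y\le y-1$ and (F1) give
\[
0\le\frac{L_n(H)-L_n(\tilde H)}n\le(H-\tilde H)D=\int D[0,z_1,z_1,\dots,z_k,z_k,\theta]\;\theta\prod_{j=1}^k(\theta-z_j)^2\,\dd H(\theta).
\]
The divided difference is strictly negative, so $H$ is supported on $\{0,z_1,\dots,z_k\}$. Lemma \ref{lem:int}(c) with $r=2k$ now gives
\[
W(H,G^+)^{2k}\le CM_0/\sqrt n\le CM_0s^{2k}/\sqrt{M_2}.
\]
For large $M_2$, this implies $W(H,G^+)\le s/2$. Since $W(G^+,G^-)\ge s$ and $W(G,G^-)=o(s)$, we have $W(H,G)\ge s/4$.

\emph{Step 5: orders up to $k$.}
For $l<k$, we have $W(\hat G_{l,n},G)\ge cs-o(s)$. It remains to exclude the order $k$. On $\mathcal{D}$, $L_n(\hat G_{k,n})\ge L_n(G)\ge L_n(G^+)-\tau-1$. Lemma \ref{lem:lik}(b) and \eqref{eq:drift} give $\rho(\hat G_{k,n},G^+)=O(s^{2k})$, so \eqref{eq:drift2} applies to $H=\hat G_{k,n}$. Lemma \ref{lem:lik}(b), now centred at $G$, gives $L_n(\hat G_{k,n})-L_n(G)\le CM_0^2+o(1)$. Therefore
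\[
L_n(\hat G_{k+1,n})-L_n(\hat G_{k,n})\ge\Lambda-CM_0^2-o(1)>\lambda
\]
if $M_2$ is large enough, and $\hat k_n\ne k$.

Fix $M_2$ to meet the requirements of Steps 4 and 5. Then $W(\hat G_n,G)\ge cs$ on $\mathcal{D}$, where $s\asymp(\tau/n)^{1/(4k)}$. Together with \eqref{eq:prob}, this proves (c).

\subsection*{Proof of Proposition \ref{prop:up}}

We require a uniform form of the classical moderate deviation bound (cf.\ Rubin and Sethuraman, 1965).

\begin{lem}\label{lem:md}
Let $Y_1,\dots,Y_n$ be IID with mean zero, variance one, and $\E|Y_1|^r\le C_r$ for every $r$. For $1\le z\le A\sqrt{\log n}$,
\[
\Pb\Big(n^{-1/2}\sum_iY_i\ge z\Big)\le Cz^{-1}e^{-z^2/2},
\]
where $C$ depends only on $A$ and $(C_r)$.
\end{lem}

\begin{proof}
We may take $n$ large. Replacing $Y_i$ by $\bar Y_i=Y_i\mathbf{1}\{|Y_i|\le n^{1/4}\}$ changes the probability by less than any fixed negative power of $n$. With $t=z/\sqrt n$, Taylor's theorem gives $\E e^{t\bar Y_1}=1+t^2/2+O(t^3)$, so $(\E e^{t\bar Y_1})^n\le Ce^{z^2/2}$. Tilt each variable by the density $e^{t\bar Y_i}/\E e^{t\bar Y_1}$, which tends uniformly to one. Under the tilted law, the Berry--Esseen theorem shows that $S=n^{-1/2}\sum_i\bar Y_i$ lies in any interval of length $1/z$ with probability at most $C/z$. Summing over the intervals $[z+j/z,z+(j+1)/z)$ gives
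\[
\Pb(S\ge z)\le Ce^{z^2/2}\sum_{j\ge0}z^{-1}e^{-z^2-j}.\qedhere
\]
\end{proof}

Fix $G\in\G_k$, take $q=f_G$, and write $\xi=\xi_G$ and $a_n=\sqrt{\log n/n}$. Let $\mathcal{A}=\mathcal{E}_n\cap\{\xi\le C\sqrt{\log n}\}$, with $C$ chosen so that $\Pb_G(\mathcal{A}^c)=O(n^{-p})$. Since $W\le b$, it suffices to bound the risk on $\mathcal{A}$.

\emph{Step 1: no overfitting.}
If $\hat k_n=k$, then \eqref{eq:loc} and Lemma \ref{lem:int}(c) give $W(\hat G_n,G)\le C(\xi^2/n)^{1/(4k-2)}$. If $\hat k_n=j<k$, then U gives
\[
L_n(\hat G_n)\ge L_n(G)-\sum_{i=j}^{k-1}\lambda_{i,n}\ge L_n(G)-Cn^{1/(2j+1)}.
\]
By \eqref{eq:loc} and Lemma \ref{lem:one}, applied to $\hat G_n\in\G_j$,
\[
W(\hat G_n,G)\le C\Big(\frac{\xi^2+n^{1/(2j+1)}}n\Big)^{1/(4j)}\le C(1+\xi)n^{-1/(4j+2)}.
\]
Since $4j+2\le4k-2$, the event $\{\hat k_n\le k\}$ contributes $O(n^{-p/(4k-2)})$. In Steps 2--4, we may assume that $k<\bar k$.

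\emph{Step 2: a first tail bound.}
On $\mathcal{A}$, \eqref{eq:loc} places every $\hat G_{l,n}$ with $l\ge k$ in the set $\mathcal{B}=\{H\in\G_{\bar k}:\rho(H,G)\le Ca_n\}$. For $H,H'\in\mathcal{B}$, Lemmas \ref{lem:int}(a) and \ref{lem:dens} give
\begin{align*}
L_n(H)-L_n(H')&\le nP_n\frac{f_H-f_{H'}}{f_G}+nP_n\frac{(f_H-f_{H'})(f_G-f_{H'})}{f_Gf_{H'}}\\
&\le C(\sqrt n\,\xi+na_nP_nB^2)\rho(H,H')\le Cna_n\rho(H,H').
\end{align*}
As $\rho$ is a norm distance between vectors in $\mathbb{R}^K$, the set $\mathcal{B}$ contains a deterministic $(na_n)^{-1}$-net with at most $C(\log n)^K$ elements. At each element, the likelihood ratio against $G$ has mean one. Markov's inequality and a union bound give
\begin{equation}\label{eq:tail}
\Pb_G\big(\mathcal{A},\ L_n(\hat G_{\bar k,n})-L_n(G)\ge t\big)\le C(\log n)^Ke^{-t}.
\end{equation}

\emph{Step 3: reduction to one case.}
On $\mathcal{A}\cap\{\hat k_n>k\}$, Lemma \ref{lem:one} gives $W(\hat G_n,G)\le Ca_n^{1/(2k)}$. The definition of $\lambda^*_{k,n}$ gives
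\begin{equation}\label{eq:bal}
a_n^{p/(2k)}(\log n)^{-1/2}e^{-\lambda^*_{k,n}}=n^{-p/(4k-2)}.
\end{equation}
Put $w_n=n^{-1/(4k-1)}$. By \eqref{eq:tail}, the events $\{\hat k_n\ge k+2\}$, when it is possible, and $\{\hat k_n=k+1,\ W(\hat G_n,G)\le w_n\}$ contribute at most
\[
Ca_n^{p/(2k)}(\log n)^Ke^{-\lambda_{k,n}-\lambda_{k+1,n}}\qquad\text{and}\qquad Cw_n^p(\log n)^Ke^{-\lambda_{k,n}}.
\]
Under L($p$), both are smaller than \eqref{eq:bal} by a power of $n$. It remains to show that
\begin{equation}\label{eq:goal}
\Pb_G\big(\mathcal{A},\ \hat k_n=k+1,\ W(\hat G_n,G)>w_n\big)\le C(\log n)^{-1/2}e^{-\lambda^*_{k,n}}.
\end{equation}

\emph{Step 4: the remaining case has one degree of freedom.}
Fix an atom $\mu$ of $G$, and put $e_j=\partial^j\phi_\mu/(j!f_G)$ for $j\in[2k]$. Then $Qe_j=0$ and $|e_j|\le B$. For a unit vector $\alpha\in\mathbb{R}^{2k}$,
\[
\Big\{Q\Big(\sum_j\alpha_je_j\Big)^2\Big\}^{1/2}\ge\int\Big|\sum_j\frac{\alpha_j}{j!}\partial^j\phi_\mu\Big|\,\dd\mathfrak{m}\ge c,
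\]
because the integral is continuous in $(\alpha,\mu)$ and is nonzero by C2. Hence
\[
e_{2k}=\sum_{j<2k}\beta_je_j+\beta v,
\]
where the coefficients are bounded, $\beta\ge c$, $Qv=0$, $Qv^2=1$, $|v|\le CB$, and $Q(ve_j)=0$ for $j<2k$. The function $v$ is not random. We add to $\mathcal{A}$ the requirement that $|(P_n-Q)(e_ie_j)|\le n^{-1/4}$ for all $i,j$, which preserves $\Pb_G(\mathcal{A}^c)=O(n^{-p})$.

Work on the event in \eqref{eq:goal}, and write $H=\hat G_{k+1,n}$. By Lemma \ref{lem:int}(c) with $r=2k$, the atoms of $G$ and $H$ lie within $C\eta_n$ of $\mu$, where
\[
\eta_n=a_nw_n^{1-2k}=n^{-1/(8k-2)}\sqrt{\log n}.
\]
For a probability measure $F$ on $\T$, put $m_j(F)=\int(\theta-\mu)^j\,\dd(F-G)$ and $S_F=\sum_{j\le2k}m_j(F)e_j$. If $F\in\G_{k+1}$ satisfies $\rho(F,G)\le Ca_n$ and has its atoms within $C\eta_n$ of $\mu$, then
\begin{equation}\label{eq:quad}
L_n(F)-L_n(G)=\sqrt nZ_nS_F-\tfrac n2QS_F^2+o(1).
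\end{equation}
To see this, put $\zeta=f_F/f_G-1$. Since $1+\zeta\ge1/B$, we have $|\log(1+\zeta)-\zeta+\zeta^2/2|\le CB^6a_n^3$. Lemma \ref{lem:int}(b) with $r=2k$ gives $|\zeta-S_F|\le C\eta_na_nB$ and $|Z_n(\zeta-S_F)|\le C\eta_na_n\xi$. The total error in \eqref{eq:quad} is therefore $O\{na_n^2(a_n+\eta_n+n^{-1/4})\}=o(1)$.

Let $y_j=m_j(H)+\beta_jm_{2k}(H)$ for $j<2k$, so that $\|y\|\le Ca_n$. We claim that some $\tilde G\in\G_k$ has $m_j(\tilde G)=y_j$ for all $j<2k$. The set $\mathbb{M}$ of vectors $(m_j(F))_{j\in[2k-1]}$, over all probability measures $F$ on $\T$, is compact and convex and contains zero. By (F2), each of its points is attained in $\G_k$.

Suppose that $y\notin\mathbb{M}$. Then the segment from $0$ to $y$ contains a boundary point of $\mathbb{M}$, attained by some $F_0$. A supporting hyperplane at this point gives a nonconstant polynomial of degree at most $2k-1$ that is nonnegative on $\T$ and has zero $F_0$-integral. Removing its factors without roots in $\T$ leaves a polynomial as in Lemma \ref{lem:one}. Both $\rho_{2k-1}(F_0,G)$ and $\rho_{2k-1}(F_0,H)$ are at most $Ca_n$, so
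\[
W(G,H)\le W(F_0,G)+W(F_0,H)\le Ca_n^{1/(2k-1)}=o(w_n).
\]
For large $n$, this is a contradiction, and the claim follows.

Lemma \ref{lem:int} with $r=2k-1$ gives $\rho(\tilde G,G)\le Ca_n$ and $W(\tilde G,G)=o(w_n)$. Thus $W(\tilde G,H)\ge w_n/2$, and Lemma \ref{lem:int}(c) with $r=2k$ places the atoms of $\tilde G$ within $C\eta_n$ of those of $H$, and hence of $\mu$. Lemma \ref{lem:int}(b) with $r=2k-1$ and $g=(\theta-\mu)^{2k}$ gives $|m_{2k}(\tilde G)|\le C\eta_na_n$.

Consequently, \eqref{eq:quad} holds for $\tilde G$ with $S_{\tilde G}$ replaced by $S=\sum_{j<2k}y_je_j$. Also $S_H=S+tv$, where $t=\beta m_{2k}(H)$. Since $Q(Sv)=0$ and $\hat k_n=k+1$,
\[
\lambda_{k,n}\le L_n(H)-L_n(\tilde G)=\sqrt n\,tZ_nv-\tfrac n2t^2+o(1)\le\tfrac12(Z_nv)^2+o(1).
\]
By L($p$), this implies $|Z_nv|\ge z$, where $z^2/2=\lambda^*_{k,n}-C\asymp\log n$. Lemma \ref{lem:md}, applied to $v$ and $-v$, proves \eqref{eq:goal}.

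\emph{Step 5: order consistency.}
Let $G$ be fixed, with exactly $k$ atoms. By \eqref{eq:loc}, overfitting on $\mathcal{E}_n$ requires $C\xi^2\ge\lambda_{k,n}$, which has vanishing probability. If $k\ge2$, then $G$ is at a positive distance from $\G_{k-1}$. The risk bound thus shows that underfitting also has vanishing probability.

\subsection*{Proof of Proposition \ref{prop:loc}}

The case $k_0=1$ follows from Proposition \ref{prop:up}. Otherwise, let $\gamma$ be a quarter of the smallest distance between the atoms of $G_0$. Choose $\delta$ so that every measure within $2\delta$ of $G_0$ has mass within $\gamma$ of each atom of $G_0$. If such a measure belongs to $\G_j$, then $j\ge k_0$, and any interval of length $\gamma$ contains at most $j'=j-k_0+1$ of its atoms. Put $k'=k-k_0+1$.

By B2 and \eqref{eq:tail}, overfitting contributes $O(n^{-p})$ to the risk. On $\mathcal{A}\cap\{\hat k_n=j\le k\}$, Step 1 of the preceding proof shows that $\hat G_n$ is within $2\delta$ of $G_0$ for large $n$.

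Apply the recursion in (F1) whenever the extreme nodes are more than $\gamma$ apart. This bounds any divided difference of $g_h$ by a constant, depending on $\gamma$, times the largest divided difference over subcollections of its nodes that lie in an interval of length $\gamma$. If these subcollections have at most $r'+1\ge2$ nodes, counted with multiplicity, then the bound is $Ch^{1-r'}$. The proofs of Lemmas \ref{lem:int}(c) and \ref{lem:one} then give $W^{r'}\le C\rho$.

When $j=k$, we may take $r'=2k'-1$. When $j<k$, we use the doubled atoms of $\hat G_n$ and the variable $\theta$ as nodes, and take $r'=2j'$. Since $n^{1/(2j+1)}\le n^{1/(2j'+1)}$, the calculation of Step 1 applies with $(j',k')$ in place of $(j,k)$. It gives the bound $O(n^{-p/(4k'-2)})$, as required.

\subsection*{Proof of Proposition \ref{prop:vec}}

Define $\rho$ and $\|\cdot\|_{(K)}$ using all monomials and partial derivatives of orders $1,\dots,K$. Lemma \ref{lem:int}(a) with $r=K$ follows from (F3), and Lemma \ref{lem:dens} follows as before. In the proof of Lemma \ref{lem:lik}, we bound the supremum over $\T$ by applying the fundamental theorem of calculus once in each coordinate. This uses derivatives of order at most $K+m$, and the rest of that proof is unchanged.

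To compare $W$ with $\rho$, we project as in Doss et al.\ (2023). For any $2\bar k$ points, there is a unit vector $e$ such that $|e^\top(t-t')|\ge c\|t-t'\|$ for every pair, since a uniformly random $e$ works with positive probability when $c$ is small. Couplings of the projections of $G$ and $H$ onto such an $e$ lift to couplings of $G$ and $H$. Hence $W(G,H)$ is at most $C$ times the distance between the projections, whose first $K$ moments differ by at most $C\rho(G,H)$. It follows that $W^{2k-1}\le C\rho$ when both measures are in $\G_k$, and that $W^{2j}\le C\rho$ when one is in $\G_j$ with $j<\bar k$.

Steps 1, 2, and 5 of the proof of Proposition \ref{prop:up} now apply, with the exponent $K$ in \eqref{eq:tail} replaced by the number of monomials. Under B2, \eqref{eq:tail} alone bounds the contribution of overfitting by $O(n^{-p})$. The proof of Proposition \ref{prop:low}(a) applies with $G^\pm$ placed on an edge of $\T$.

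\subsection*{Proof of Proposition \ref{prop:hel}}

For $G\in\G_{\bar k}$, we have $L_n(\hat G_n)\ge L_n(G)-\sum_k\lambda_{k,n}$. The upper bound follows from \eqref{eq:loc}, Lemma \ref{lem:dens}, and $\mathfrak{h}\le1$. For the lower bound, let $\lambda_{k,n}$ be the largest increment. If it exceeds a large constant, the proof of Proposition \ref{prop:low}(b) and \eqref{eq:far} give $\rho(\hat G_n,G^+)^2\ge c\min\{\lambda_{k,n}/n,1\}$ with $\Pb_{G^+}$-probability at least $1/2$. Lemma \ref{lem:dens} then applies. Otherwise, the two-point argument for the point masses at $0$ and $cn^{-1/2}$ gives the lower bound $c/n$.

\subsection*{Proof of the claim in Section \ref{sec:two}}

The proofs of Propositions \ref{prop:up} and \ref{prop:low}(b) are unchanged. Indeed, the only comparison measures that must belong to the models are the truth, members of $\G_1$, and $G^+=(\delta_0+\delta_{2s})/2$.

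For the lower bound in Proposition \ref{prop:low}(a) with $k=2$, use $\underline\pi\delta_{b/2}+(1-\underline\pi)\delta_{b/2+s}$ and its reflection about its mean. Their first two moments agree, so $\rho\le Cs^3$. Their distance $W$ is a positive multiple of $s$, because $\underline\pi\ne1/2$.

For Proposition \ref{prop:low}(c), take $M_1=0$ and translate $G^\pm$ by any fixed $\mu\in[0,b)$. Steps 2, 3, and 5 apply with expansions at $\mu$. In Step 4, the bound $\rho(H,G^+)\le CM_0/\sqrt n$ shows that $H$ has variance at least $s^2/2$ when $M_2$ is large. Its two atoms are therefore at least $s$ apart. Thus $W(H,G)\ge\underline\pi s$ for every point mass $G$, which replaces the remainder of that step.

\section*{Appendix B}

We use the following classical facts. For (F2), see Karlin and Studden (1966), and for (F3), see Micchelli (1980).

\begin{description}
\item[(F1)] For nodes $t_0,\dots,t_N$, with repetitions allowed, and sufficiently smooth $g$, Newton's formula is
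\[
g(\theta)=\sum_{j=0}^Ng[t_0,\dots,t_j]\prod_{i<j}(\theta-t_i)+g[t_0,\dots,t_N,\theta]\prod_{i\le N}(\theta-t_i).
\]
The divided difference $g[t_0,\dots,t_j]$ is symmetric in its nodes and equals $g^{(j)}(t)/j!$ for some $t$ in their convex hull. If $t_j\ne t_0$, it also equals $(g[t_1,\dots,t_j]-g[t_0,\dots,t_{j-1}])/(t_j-t_0)$.
\item[(F2)] Every probability measure on $[0,b]$ shares its first $2k-1$ moments with a member of $\G_k$ (Gauss quadrature). It shares its first $2k$ moments with a probability measure on $[0,b]$ supported on zero and at most $k$ other points (Gauss--Radau quadrature).
\item[(F3)] Let $t_0,\dots,t_N$ lie in a convex set $\T\subset\mathbb{R}^m$, and let $g\in C^N(\T)$. The Kergin polynomial
\[
\theta\mapsto\sum_{j=0}^N\frac1{j!}\,\E\Big\{D^jg\Big(\sum_{i=0}^j\alpha_it_i\Big)\Big\}(\theta-t_0,\dots,\theta-t_{j-1})
\]
agrees with $g$ at the nodes. In the $j$th term, $(\alpha_0,\dots,\alpha_j)$ is uniform on the probability simplex.
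\end{description}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24.
\item Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics}, 51.
\item Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. \emph{Annales de l'Institut Henri Poincar\'e B}, 38.
\item Gassiat, E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.
\item Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. \emph{IEEE Transactions on Information Theory}, 59.
\item Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. \emph{Bernoulli}, 27.
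\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46. Preprint version: arXiv:1507.04313.
\item Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.
\item Keribin, C. (2000). Consistent estimation of the order of mixture models. \emph{Sankhy\=a A}, 62.
\item Le, D., Pham, T., Rinaldo, A. and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.
\item Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics}, 142.
\item Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35.
\item Lindsay, B. G. (1995). \emph{Mixture Models: Theory, Geometry and Applications}. Institute of Mathematical Statistics.
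\item Manole, T. and Ho, N. (2022). Refined convergence rates for maximum likelihood estimation under finite mixture models. arXiv:2202.08786.
\item Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. \emph{Annals of Statistics}, 49.
\item Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\mathbb{R}^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain Journal of Mathematics}, 10.
\item \emph{Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances}. Preprint, arXiv:2612.49006.
\item Nguyen, H. D. (2024). PanIC: consistent information criteria for general model selection problems. \emph{Australian \& New Zealand Journal of Statistics}, 66.
\item Nguyen, H. D. and Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.
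\item Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. \emph{Bernoulli}, 29.
\item Rubin, H. and Sethuraman, J. (1965). Probabilities of moderate deviations. \emph{Sankhy\=a A}, 27.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48.
\item Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \emph{Biometrika}, 92.
\end{list}

\end{document}
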